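# A short proof of the convergence of a stochastic approximation method for structured bi-level optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorems of Couellan and Wang on the convergence in expectation of bi-level stochastic gradient methods. The usual proofs show that the gradient norm has lower limit zero, and then exclude oscillations by a contradiction argument on crossings between two levels. We replace that argument by a one-line inequality. Once summed, it bounds the squared gradient norm by the tail of a convergent series. The same proof covers sampling of the outer objective and sampling of both objectives. It needs fewer hypotheses than the original, uses no martingale theorem, and also gives mean square and almost sure convergence.

## 1 Introduction

We study the bi-level problem

$$\min_{x\in\mathbb{R}^n}\ f(x):=F(y(x))\qquad\text{where}\qquad y(x)=\operatorname*{argmin}_{\bar y\in\mathbb{R}^m}G(x,\bar y),\tag{1}$$

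and where $F$, and possibly $G$, is an average of many terms. In hyperparameter selection, for instance, $G$ is a training loss and $F$ a validation loss. Couellan and Wang [4, Theorems 3.1 and 4.3] analyze two stochastic gradient methods for (1), and conclude for both that $E\|\nabla f(x_k)\|\to0$.

Proofs of such results have two parts. The first is the classical descent estimate $\sum_k\alpha_kE\|\nabla f(x_k)\|^2<\infty$, where the $\alpha_k$ are the step sizes (see [3, 9]). By itself it gives only a lower limit, and most of the work lies in the second part, the passage to a limit.

In [4] this passage follows Bertsekas and Tsitsiklis [2]. One supposes that the gradient norm crosses an interval infinitely often, and derives incompatible estimates for the duration of the crossings. The sequence lemma of Mairal [7, Lemma A.5] and the general theorem of Li and Milzarek [6] are also proved with interlaced sequences of crossing times. Orabona [8] shortened the almost sure analysis of [2] by combining martingale convergence with an extension of the lemmas in [1, 7]. The results of [2, 6, 8] allow more general noise than [4] does.

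The closest argument to ours that we know is that of Bottou, Curtis and Nocedal [3, Corollary 4.12], and the idea of summing the increments of the *squared* gradient norm is taken from there. They assume that $f$ is twice differentiable and that $\|\nabla f\|^2$ has a Lipschitz gradient. Neither property is available in (1).

Our observation is that, under the error bound of [4], the inequality $\|a\|^2-\|b\|^2\le2a^\top(a-b)$ makes this extra regularity unnecessary. The resulting estimate is a discrete form of the classical bound $h(t)^2\le\int_t^\infty(h^2+h'^2)$, which yields a variant of Barbălat's lemma (see [5]). We do not use any of the cited results in the proofs.

Norms are Euclidean norms and the induced operator norms. As in [4], the minimizer $y(x)$ is taken to exist for every $x$.

**Assumptions:**

- **A1** $F$ is $L_F$-Lipschitz and $\nabla F$ is $L_{\nabla F}$-Lipschitz.
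- **A2** $G$ is twice differentiable and strictly convex in $y$, and $\nabla G$ is $L_{\nabla G}$-Lipschitz. The inner Hessian is well conditioned, in the sense that $\|[\nabla_y^2G(x,y(x))]^{-1}\|\le\kappa$ for some constant $\kappa$ and all $x$.
- **A3** $f$ is bounded below.
- **A4** The map $x\mapsto y(x)$ is differentiable and its Jacobian $\nabla y$ is $L_{\nabla y}$-Lipschitz.

These are the assumptions of [4], except that we do not need $G$ itself to be Lipschitz in $y$. In A2 we have written out the bound on the inverse Hessian that [4] draws from the words "well conditioned". Section 5 shows that the theorem would be false if these words meant only a bounded condition number.

Section 2 establishes the regularity of $f$. Sections 3 and 4 treat the two methods, Section 5 discusses the conditioning assumption, and Section 6 concludes.

## 2 Preliminaries

The two lemmas below are standard and correspond to those of [4, Section 2]. We prove them for completeness.

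### 2.1 Differentiation of the inner solution

**Lemma 2.1** *Under A2 and A4, $\|\nabla y(x)\|\le L_y:=\kappa L_{\nabla G}$ for all $x$. In particular, $y$ is $L_y$-Lipschitz.*

**Proof** Differentiating the identity $\nabla_yG(x,y(x))=0$ gives

$$\nabla y(x)=-[\nabla_y^2G(x,y(x))]^{-1}\,\nabla^2_{yx}G(x,y(x)).$$

The two factors have norms at most $\kappa$ and $L_{\nabla G}$. ∎

### 2.2 Lipschitz differentiability of $f$

**Lemma 2.2** *Under A1, A2 and A4, $\nabla f$ is Lipschitz with constant $L:=L_y^2L_{\nabla F}+L_FL_{\nabla y}$, and for all $x,s\in\mathbb{R}^n$,*

$$|f(x+s)-f(x)-\nabla f(x)^\top s|\le\frac L2\|s\|^2.\tag{2}$$

**Proof** We have $\nabla f(x)=\nabla y(x)^\top\nabla F(y(x))$. The first factor is bounded by $L_y$ and is $L_{\nabla y}$-Lipschitz. The second is bounded by $L_F$ and is $L_yL_{\nabla F}$-Lipschitz. Their product is therefore $L$-Lipschitz. The left side of (2) equals $\left|\int_0^1(\nabla f(x+ts)-\nabla f(x))^\top s\,dt\right|$, which is at most $\int_0^1Lt\|s\|^2dt$. ∎

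## 3 Convergence of the method with outer approximation

Let $F=\frac1N\sum_{i=1}^NF_i$. The first method of [4] takes a starting point $x_0$, a constant $\mu>0$ and a deterministic sequence of step sizes $\alpha_k>0$. Its directions $g_k$ may be biased, but must satisfy the sufficient decrease condition

$$E[g_k\mid x_k]^\top\nabla f(x_k)\ge\mu\|\nabla f(x_k)\|^2.\tag{3}$$

> **Algorithm 1** ($BSG_o$). For $k=0,1,2,\dots$
>
> 1. Draw $i$ uniformly from $\{1,\dots,N\}$ and compute $y(x_k)$.
> 2. Choose an estimate $g_k=\tilde g_i$ satisfying (3).
> 3. Set $x_{k+1}=x_k-\alpha_kg_k$.

We write $\varepsilon_k=g_k-\nabla f(x_k)$ for the gradient error.

**Theorem 3.1** *Let $\{x_k\}$ be generated by Algorithm 1, so that (3) holds. Suppose that:*

1. *A1–A4 hold;*
2. *for some $D>0$ and all $k$, $\ E\|\varepsilon_k\|^2\le D\,E\|\nabla f(x_k)\|^2$;*
3. *$\sum_k\alpha_k=\infty$ and $\alpha_k\to0$.*

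*Then*

$$\lim_{k\to\infty}E\Big[\sup_{p\ge k}\|\nabla f(x_p)\|^2\Big]=0.\tag{4}$$

*In particular, $E\|\nabla f(x_k)\|\to0$, and $\nabla f(x_k)\to0$ almost surely.*

**Proof** Put $d_k=\nabla f(x_k)$ and $B=2+2D$. If $x_k$ is square integrable, then so are $d_k$ (by Lemma 2.2), $g_k$ (by hypothesis 2) and $x_{k+1}$. Hence all these vectors are square integrable, and $f(x_k)$ is integrable by (2). From (3) and $g_k=d_k+\varepsilon_k$ we get

$$E[d_k^\top g_k]\ge\mu E\|d_k\|^2,\qquad E\|g_k\|^2\le B\,E\|d_k\|^2.\tag{5}$$

*A convergent series.* For all large $k$ we have $LB\alpha_k\le\mu$, and then (2) and (5) give

$$E f(x_k)-Ef(x_{k+1})\ \ge\ \alpha_k\Big(\mu-\frac{LB\alpha_k}2\Big)E\|d_k\|^2\ \ge\ \frac\mu2\,\alpha_kE\|d_k\|^2.$$

Since $f$ is bounded below, summing shows that $\sum_k\alpha_kE\|d_k\|^2<\infty$. By (5), the tails

$$R_k=\sum_{l\ge k}\alpha_l\big(\|d_l\|^2+\|g_l\|^2\big)$$

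have finite expectation, and $ER_k\to0$.

*The tail bounds the gradient.* Since $\|d_l-d_{l+1}\|\le L\alpha_l\|g_l\|$, we have

$$\|d_l\|^2-\|d_{l+1}\|^2\ \le\ 2d_l^\top(d_l-d_{l+1})\ \le\ 2L\alpha_l\|d_l\|\|g_l\|\ \le\ L\alpha_l\big(\|d_l\|^2+\|g_l\|^2\big).\tag{6}$$

Summing gives $\|d_k\|^2\le\|d_p\|^2+LR_k$ for every $p\ge k$. Almost surely $\inf_{p\ge k}\|d_p\|=0$, because $R_k$ is finite while $\sum_l\alpha_l=\infty$. Therefore

$$\|d_k\|^2\le LR_k\qquad\text{almost surely.}\tag{7}$$

As $R_k$ is nonincreasing, $E\sup_{p\ge k}\|d_p\|^2\le L\,ER_k\to0$, which is (4). Both $(E\|d_k\|)^2$ and $E\limsup_p\|d_p\|^2$ are bounded by the expectation in (4), and the last two claims follow. ∎

**Note on the hypotheses of Theorem 3.1:**

Theorem 3.1 contains [4, Theorem 3.1]. The hypotheses compare as follows.

- The error bound in [4] is $E\|\varepsilon_k\|^2\le D\|\nabla f(x_k)\|^2$. Whether or not its left side is read conditionally on $x_k$, taking expectations gives hypothesis 2.
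- The condition $\sum_k\alpha_k^2<\infty$ in [4] implies $\alpha_k\to0$.
- The further condition $\|E[g_k\mid x_k]\|\le\nu\|\nabla f(x_k)\|$ in [4] is not needed.
- It makes no difference whether the hypotheses start at $k=0$ or at $k=1$. The proof works from any square integrable starting point, and $x_1$ takes finitely many values.

Almost sure convergence is left open in [4]. Under conditional forms of the hypotheses it can also be deduced from [2], so what we add on this point is the direct derivation.

**Note on the proof:**

The crossing argument in [4] estimates the increments of $E\|d_k\|$ by multiples of $\alpha_kE\|d_k\|$, and the descent estimate does not control the sum of these terms. In (6), the one-step decrease of $\|d_k\|^2$ is bounded by a term whose mean is at most $L(1+B)\alpha_kE\|d_k\|^2$. This is exactly the series that the descent estimate controls, so no levels or crossing times are needed.

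## 4 Convergence of the method with inner and outer approximation

Suppose now that also $G=\frac1J\sum_{j=1}^JG_j$. The second method of [4] builds its direction from a matrix $A_j$ attached to the sampled inner term and a vector $\tilde h_i$ attached to the sampled outer term. The function $f$ is still the exact objective of (1).

> **Algorithm 2** ($BSG$). For $k=0,1,2,\dots$
>
> 1. Draw $i$ and $j$ uniformly from $\{1,\dots,N\}$ and $\{1,\dots,J\}$, and minimize $G_j(x_k,\cdot)$.
> 2. Choose an estimate $g_k=-A_j\tilde h_i$ satisfying (3).
> 3. Set $x_{k+1}=x_k-\alpha_kg_k$.

**Theorem 4.1** *Let $\{x_k\}$ be generated by Algorithm 2, and suppose that hypotheses 1–3 of Theorem 3.1 hold with $\varepsilon_k=g_k-\nabla f(x_k)$. Then all the conclusions of Theorem 3.1 hold.*

**Proof** The only features of Algorithm 1 used above are the update rule and condition (3). Algorithm 2 has both. ∎

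This contains [4, Theorem 4.3], whose hypotheses 1, 5 and 6 imply ours. Hypothesis 3 of that theorem serves there to express the sufficient decrease condition, which the algorithm already imposes in the form (3). Hypotheses 2 and 4 serve, through [4, Proposition 4.2], to bound the size of the direction. The second inequality in (5) makes them unnecessary.

## 5 Conditioning of the inner problem

The proof of [4, Lemma 2.1] starts from a bound on the condition number of $\nabla_y^2G$ and passes to a bound on its inverse. That step requires $\|\nabla_y^2G\|$ to stay away from zero. The next example shows that no other proof can work from the condition number alone, which is why A2 states the inverse bound explicitly.

**Proposition 5.1** *If "well conditioned" is taken to mean only that $\nabla_y^2G$ has a bounded condition number, then the hypotheses of [4, Theorem 3.1] can hold while $\|\nabla f(x_k)\|\to\infty$.*

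**Proof** Take $n=m=N=1$ and

$$F(y)=-\frac{\sin2\pi y}{2\pi},\qquad G(x,y)=\|\Psi(x,y)\|,\qquad\Psi(x,y)=(1+x^2,\ y-x^2).$$

Then $y(x)=x^2$, so A1, A3 and A4 hold. The function $G$ is smooth and is 1-Lipschitz in $y$. Moreover $\nabla_y^2G=(1+x^2)^2/G^3$ is a positive scalar, so $G$ is strictly convex in $y$ and the condition number is 1. With $u=\Psi/G$, we have

$$\nabla^2G=\frac1G\,\nabla\Psi^\top(I-uu^\top)\nabla\Psi+u_1\nabla^2\Psi_1+u_2\nabla^2\Psi_2.$$

Hence $\|\nabla^2G\|\le\frac{1+8x^2}{1+x^2}+4\le12$, and $\nabla G$ is Lipschitz.

Use the exact gradients $g_k=f'(x_k)=-2x_k\cos(2\pi x_k^2)$, for which $\mu=\nu=1$ and $\varepsilon_k=0$. Take $x_0=1$ and $\alpha_k=\frac1{2(k+1)}$, so that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. By induction $x_k=k+1$, and so $|f'(x_k)|=2(k+1)$. ∎

## 6 Conclusions

Both convergence theorems of Couellan and Wang follow from two telescoping sums, one for the objective and one for the squared gradient norm. The first shows that a series converges, and the second bounds the squared gradient norm by its tail along almost every trajectory. The bi-level structure enters only through the Lipschitz continuity of $\nabla f$. The argument relies on the assumption of [4] that the mean square error is at most proportional to the squared gradient norm. For noise that persists at stationary points we refer to [2, 6, 8].
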